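# Rankings Behind the Lead Matrix of an Ornstein-Uhlenbeck Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an Ornstein-Uhlenbeck (OU) process on a network of $N$ sensors. Each sensor relaxes toward other sensors, or toward zero, at arbitrary nonnegative rates, and receives independent noise of intensity $d_n$. Cyclicity Analysis reads the entries of the lead matrix $\mathbf Q$ as pairwise leader-follower relationships. We ask whether these relationships must be compatible with actual orderings of the sensors, and how strong they can be.

We prove that $\mathbf Q/\max_n d_n$ is exactly the pairwise comparison matrix of a random ranking, given by an explicit Markov chain. For unit noise, this determines all linear inequalities satisfied by lead matrices. It also yields sharp eigenvalue bounds. On a directed ring with equal noise, arbitrary rates and vanishing dissipation, the leading eigenvector recovers the cyclic order exactly once the spatial mean is subtracted from the signal. Without this subtraction it can fail.

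Finally, a single noisy sensor can produce a leading eigenvalue of order $N$. If the friction matrix also has nonnegative column sums, however, we prove that this eigenvalue has modulus less than $10\sum_n d_n$, whatever the size, topology and rates of the network.

## 1. Introduction

Fix an integer $N\ge2$. The components $x_1,\dots,x_N$ of a signal $\mathbf x$ will represent the readings of $N$ sensors.

### 1.1 Leader-Follower Questions

In Cyclicity Analysis [1], sensor $m$ is said to lead sensor $n$ when the oriented area $\frac12\int x_m\,dx_n-x_n\,dx_m$ is positive. These areas form a skew-symmetric matrix, and the phases of its leading eigenvector are used to order the sensors.

The method is justified when the readings are shifted copies of a waveform with one dominant harmonic. A network driven by noise comes with no such waveform, and a general network has no preferred order of its sensors. This raises two questions.

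1. Do the pairwise leads of such a network come from orderings of the sensors at all?
2. How much lead can a network produce from a given amount of noise?

### 1.2 Ornstein-Uhlenbeck Networks

Add to the sensors a *ground* vertex $0$, with $x_0\equiv0$. Take rates $w_{ns}\ge0$ for $0\le n,s\le N$, with $w_{nn}=w_{0s}=0$. We say that $n$ *listens to* $s$ if $w_{ns}>0$. Consider

$$dx_n=\sum_{s=0}^N w_{ns}(x_s-x_n)\,dt+\sqrt{2d_n}\,dW_n,\qquad 1\le n\le N,$$

where the $W_n$ are independent Wiener processes. The friction matrix is defined by

$$(\mathbf B\mathbf h)_n=\sum_{s=0}^N w_{ns}(h_n-h_s),\qquad h_0=0.$$

The diffusion matrix is $\mathbf D=\operatorname{diag}(d_1,\dots,d_N)$. We assume that $d_*=\max_n d_n>0$.

A *network* will always be of one of the following two kinds. Paths follow the listening relation.

- It is *leaky* if every sensor has a path to $0$. We put $V=\{0,\dots,N\}$.
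- It is *conservative* if nobody listens to $0$ and some sensor can be reached from all the others. We put $V=\{1,\dots,N\}$.

For a leaky network, $-\mathbf B$ is Hurwitz. The stationary covariance $\mathbf S$ solves $\mathbf B\mathbf S+\mathbf S\mathbf B^{\mathrm T}=2\mathbf D$, and the mean oriented areas per unit time form the *lead matrix*

$$\mathbf Q=\tfrac12(\mathbf B\mathbf S-\mathbf S\mathbf B^{\mathrm T}).$$

For a conservative network, $\mathbf Q$ is the limit of the lead matrices of $\mathbf B+\epsilon\mathbf I$ as $\epsilon\downarrow0$. This is the second regime of Kaushik [2].

A network is *balanced* if the column sums of $\mathbf B$ are nonnegative. The circulant networks of [2] are balanced.

### 1.3 Problem Statement

A *ranking* is a permutation $\sigma$, with $\sigma(n)$ the position of sensor $n$. Its comparison matrix $\mathbf T_\sigma$ has entries $\operatorname{sgn}(\sigma(n)-\sigma(m))$, so the $(m,n)$ entry is $1$ when $m$ is ahead of $n$. The convex hull of these matrices is the *linear ordering polytope* [3].

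The first question asks whether $\mathbf Q/d_*$ lies in this polytope. Theorem 3.1 shows that it does for every network, and constructs a random ranking with

$$\mathbf Q=d_*\,\mathbb E[\mathbf T_\sigma].$$

Theorem 4.2 then relates the leading eigenvector of the centered lead matrix to this ranking.

For the second question, write $\pm i\nu_k(\mathbf Q)$ for the paired eigenvalues of $\mathbf Q$, with $\nu_1\ge\nu_2\ge\dots\ge0$. For $N\ge3$ and every diagonal $\mathbf D$, Theorems 4.1 and 5.3 give

$$\sup_{\text{all networks}}\nu_1(\mathbf Q)=d_*\cot\frac{\pi}{2N},\qquad \frac{\operatorname{tr}\mathbf D}{6}<\sup_{\text{balanced networks}}\nu_1(\mathbf Q)<10\operatorname{tr}\mathbf D .$$

### 1.4 Literature Review

**Cyclicity Analysis.** The method is due to Baryshnikov and Schlafly [1]. Kaushik [2] applied it to circulant OU networks. He proved that it recovers a directed ring with equal rates, equal noise and vanishing dissipation, and proposed unequal noise and multiple links as future work. Our results allow both and do not require circulant structure.

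**OU Process.** The matrix $\mathbf Q$ also appears as irreversible circulation or area production rate [4, 5, 6]. Its Lyapunov equation (2.1) is known [5, 7]. Recent work relates oscillation and asymmetry in linear networks to entropy production [8, 9]. Our bounds involve only the noise intensities and, in the unbalanced case, $N$.

**Markov Generators.** The closest earlier estimate is the sector bound $\cot(\pi/N)$ of Dmitriev and Dynkin [10], which Ohga, Ito and Kolchinsky [11] extended to cross-correlations. Applied to $-\mathbf B$, their inequality yields $\nu_1(\mathbf Q)\le\cot(\pi/N)$ for conservative balanced networks with $\mathbf D=\mathbf I$. Theorem 5.1 is a local counterpart with a constant independent of $N$.

Its proof follows a cycle along which a phase winds. Kolchinsky, Ohga and Ito [12] use such cycles to localize eigenvalues. Our passage from a resolvent bound to a time integral uses ideas from unitary dilation [13] and Kato smoothness [14].

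**Rankings.** Our ranking chain generalizes the move-to-front chain, or Tsetlin library [15]. The two-walker formula in Theorem 3.2 is modeled on voter model duality [16]. The constant $\cot(\pi/2N)$ is that of Pick's inequality [17]. We have not found the ranking representation or the bound for balanced networks in the literature.

## 2. Preliminaries

### 2.1 The Lead Matrix

**Theorem 2.1 (Lead Matrix Equation).** *For every network, $\mathbf Q$ is well defined and is the unique skew-symmetric solution of*

$$\mathbf B\mathbf Q+\mathbf Q\mathbf B^{\mathrm T}=\mathbf B\mathbf D-\mathbf D\mathbf B^{\mathrm T}.\tag{2.1}$$

*Proof.* In the leaky case,

$$2(\mathbf B\mathbf Q+\mathbf Q\mathbf B^{\mathrm T})=\mathbf B(\mathbf B\mathbf S+\mathbf S\mathbf B^{\mathrm T})-(\mathbf B\mathbf S+\mathbf S\mathbf B^{\mathrm T})\mathbf B^{\mathrm T},$$

which gives (2.1).

Let $\mu_1,\dots,\mu_N$ be the eigenvalues of $\mathbf B$. On skew-symmetric matrices, the map $\mathbf X\mapsto\mathbf B\mathbf X+\mathbf X\mathbf B^{\mathrm T}$ has eigenvalues $\mu_j+\mu_k$ for $j<k$. In the leaky case, every $\mu_j$ has positive real part. In the conservative case, $-\mathbf B$ generates a Markov chain with one closed class, so the only exception is a simple eigenvalue $0$. The map is therefore invertible in both cases. This proves uniqueness, and the conservative case follows by continuity. ∎

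### 2.2 Comparison Matrices

Let $\mathbf 1$ be the vector of ones and $\boldsymbol\Pi=\mathbf I-\mathbf 1\mathbf 1^{\mathrm T}/N$. Define the unit vector $\mathbf u_\sigma$ by $(\mathbf u_\sigma)_n=N^{-1/2}e^{2\pi i\sigma(n)/N}$. Two rankings are *rotations* of each other if their difference is constant modulo $N$.

**Theorem 2.2 (Comparison Matrix Spectrum).** *The eigenvalues of $\mathbf T_\sigma$ are $i\cot\frac{(2k-1)\pi}{2N}$ for $1\le k\le N$. On $\mathbf 1^\perp$, the eigenvalues of $\boldsymbol\Pi\mathbf T_\sigma\boldsymbol\Pi$ are $i\cot\frac{k\pi}{N}$ for $1\le k<N$, and $\mathbf u_\sigma$ is the eigenvector for $k=1$. Rotating $\sigma$ does not change $\boldsymbol\Pi\mathbf T_\sigma\boldsymbol\Pi$.*

*Proof.* Let $\zeta=e^{i\theta}\ne1$ and $z_n=\zeta^{\sigma(n)}$. Summing two geometric series gives

$$\mathbf T_\sigma\mathbf z=i\cot(\theta/2)\,\mathbf z-\frac{\zeta(1+\zeta^N)}{1-\zeta}\,\mathbf 1.\tag{2.2}$$

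Take $\zeta^N=-1$ for the first claim and $\zeta^N=1$ for the second. In the latter case, rotating $\sigma$ multiplies each eigenvector by a scalar, which proves the last claim. ∎

## 3. The Ranking Process

Put $a_s=d_s/d_*$ for each sensor, and $a_0=0$. The *ranking process* is the following continuous-time Markov chain on the linear orders of $V$.

> At rate $w_{ns}$, remove $n$ and reinsert it next to $s$. Place it immediately behind $s$ with probability $(1+a_s)/2$, and immediately ahead of $s$ otherwise.

For a conservative network with equal noise, a sensor simply falls in behind the sensor it listens to.

### 3.1 Lead Matrix Representation

**Theorem 3.1 (Ranking Representation).** *For every network, the ranking process has a unique stationary law. If $\sigma$ is the ranking it induces on the sensors, then*

$$Q_{mn}=d_*\big[\mathbb P(m\text{ is ahead of }n)-\mathbb P(n\text{ is ahead of }m)\big].$$

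*That is, $\mathbf Q=d_*\mathbb E[\mathbf T_\sigma]$.*

*Proof.* Choose a vertex $n_0\in V$ that can be reached from all vertices. List the others as $n_1,n_2,\dots$ so that each listens to an earlier vertex. In this order, move each one immediately behind a chosen earlier vertex to which it listens. All these moves have positive rate.

After the $j$-th move, the relative order of $n_0,\dots,n_j$ does not depend on the initial state. Thus one state can be reached from every state, and the stationary law is unique.

For $m,n\in V$, let $t_{mn}$ be $1$ if $m$ is ahead of $n$, $-1$ if it is behind, and $0$ if $m=n$. Let $M_{mn}$ be its stationary mean.

Fix $m\ne n$. Only moves of $m$ or $n$ affect $t_{mn}$. Moving $m$ next to $s\neq n$ replaces $t_{mn}$ by $t_{sn}$. Moving $m$ next to $n$ replaces it by a sign with mean $-a_n=t_{nn}-a_n$. Moves of $n$ are treated in the same way. Stationarity therefore gives

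$$\sum_{s\in V}w_{ms}(M_{mn}-M_{sn})+\sum_{s\in V}w_{ns}(M_{mn}-M_{ms})=w_{nm}a_m-w_{mn}a_n.\tag{3.1}$$

In the leaky case, first take $n=0$. Then (3.1) says that $\mathbf B$ annihilates the vector $(M_{m0})_{m=1}^N$, so $M_{m0}=0$ for all $m$.

In both cases, (3.1) for pairs of sensors now becomes

$$\mathbf B\mathbf M+\mathbf M\mathbf B^{\mathrm T}=(\mathbf B\mathbf D-\mathbf D\mathbf B^{\mathrm T})/d_*,\qquad \mathbf M=(M_{mn})_{m,n=1}^N.$$

The diagonal entries of both sides vanish by skew-symmetry. Theorem 2.1 gives $\mathbf Q=d_*\mathbf M$. ∎

A single entry can be computed without the whole ranking. Let $X$ and $Y$ be independent random walks on $V$ with jump rates $w_{ns}$, and let $\tau$ be their first meeting time. Put $\chi=1$ if the meeting is caused by a jump of $Y$, and $\chi=-1$ otherwise.

**Theorem 3.2 (First Meeting Formula).** *If $X$ and $Y$ start at distinct sensors $m$ and $n$, then, with $d_0=0$,*

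$$Q_{mn}=\mathbb E[\chi\,d_{X_\tau}].$$

*Proof.* The set $V$ is finite and both walks can reach $n_0$, so $\tau<\infty$ almost surely. For distinct starting points $m,n\in V$, put $M_{mn}=\mathbb E[\chi\,a_{X_\tau}]$, and put $M_{nn}=0$. This array is skew-symmetric. Conditioning on the first jump gives (3.1), and the preceding proof then applies. ∎

Thus, of two walkers that trace the signal backward, the one that reaches the meeting place first identifies the leader. The noise at the meeting place sets the size of the lead.

### 3.2 Linear Constraints

**Theorem 3.3 (Convex Hull of Lead Matrices).** *Let $\mathbf D=\mathbf I$. The convex hull of the lead matrices of all $N$-sensor networks is the linear ordering polytope. For $N\ge4$, the set of these lead matrices is not itself convex.*

*Proof.* One inclusion is Theorem 3.1. For the other, fix a ranking $\sigma$. Let its first sensor listen to nobody, and let every other sensor listen only to its predecessor. Then $\sigma$ is an absorbing state, so $\mathbf Q=\mathbf T_\sigma$.

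Now take two rankings that place sensors $1,2,3,4$ in the orders $1234$ and $2413$. Suppose that the midpoint of their comparison matrices is a lead matrix, and write $\prec$ for "is ahead of" in its stationary ranking.

Almost surely $1\prec3$, $2\prec3$ and $2\prec4$. Hence each of the events $\{1\prec2\}$ and $\{3\prec4\}$ is contained in $\{1\prec4\}$. All three have probability $1/2$, so they coincide almost surely. The four sensors therefore occur only in the orders $1234$ and $2413$, and both orders occur.

The support of the stationary law is a communicating class, so some single move changes one order into the other. This is impossible, because moving one vertex cannot reverse both of the disjoint pairs $\{1,2\}$ and $\{3,4\}$. ∎

This answers the first question. For unit noise, a linear inequality holds for all lead matrices if and only if it holds for all rankings.

## 4. Cyclicity Analysis of General Networks

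### 4.1 Structure of Eigenvalues

**Theorem 4.1 (Sharp Bounds on Leads).** *Every network satisfies the following inequalities.*

i) *$|Q_{mn}|\le d_*$ for all $m\ne n$.*

ii) *For distinct sensors $n_1,\dots,n_k$ with $k\ge3$,*

$$|Q_{n_1n_2}+Q_{n_2n_3}+\dots+Q_{n_kn_1}|\le(k-2)\,d_*.$$

iii) *For $1\le K\le N/2$,*

$$\sum_{k=1}^K\nu_k(\mathbf Q)\le d_*\sum_{k=1}^K\cot\frac{(2k-1)\pi}{2N}.$$

*For every fixed diagonal $\mathbf D$, each right-hand side is the supremum of the left-hand side over all networks.*

*Proof.* Each inequality holds for $d_*\mathbf T_\sigma$. For ii), the $k$ signs around a cycle cannot all agree. For iii), Theorem 2.2 gives equality.

Each left-hand side is a convex function of $\mathbf Q$. In iii), it is the sum of the $K$ largest eigenvalues of the Hermitian matrix $-i\mathbf Q$, which is convex by Ky Fan's maximum principle. The inequalities now follow from Theorem 3.1.

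For sharpness, choose $s$ with $d_s=d_*$. Let $s$ listen to nobody, and let every other sensor $n$ listen only to $s$, at rate $w_n$. Theorem 3.2 gives

$$Q_{sn}=d_*,\qquad Q_{mn}=d_*\frac{w_m-w_n}{w_m+w_n}\qquad(m,n\ne s).$$

By separating the rates, we make $\mathbf Q$ approach $d_*\mathbf T_\sigma$ for any ranking beginning with $s$. This settles i) and iii). For ii), choose such a ranking that lists the cycle in its cyclic order. ∎

These bounds survive hidden sensors. A random ranking restricts to every subset, so they hold for every principal submatrix, with $N$ replaced by its size. Here $d_*$ remains the maximum over the whole network.

### 4.2 Structure of the Leading Eigenvector

Subtracting the spatial mean replaces $\mathbf x$ by $\boldsymbol\Pi\mathbf x$. It replaces $\mathbf Q$ by the *centered lead matrix* $\boldsymbol\Pi\mathbf Q\boldsymbol\Pi$.

**Theorem 4.2 (Centered Leading Eigenvector).** *Let $N\ge3$ and $\nu=\nu_1(\boldsymbol\Pi\mathbf Q\boldsymbol\Pi)$. Put*

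$$\Delta=\Big(\cot\frac\pi N-\frac{\nu}{d_*}\Big)\sin\frac{2\pi}N .$$

i) *For every network, $\Delta\ge0$. If $\nu>0$, $\mathbf v$ is a unit eigenvector for $i\nu$, and $\sigma$ is the stationary ranking, then*

$$\mathbb E\,|\mathbf u_\sigma^*\mathbf v|^2\ge1-\Delta .$$

ii) *A conservative network has $\Delta=0$ if and only if it is a directed ring or a directed path through all the sensors, and $d_s=d_*$ for every sensor $s$ that is listened to. The rates may be arbitrary. In that case, with the sensors numbered in the direction of propagation, $\mathbf v$ is a multiple of $(e^{2\pi in/N})_{n=1}^N$.*

*Proof.* For i), we may assume $\nu>0$, so that $\mathbf v\perp\mathbf 1$. Write $c=\mathbb E|\mathbf u_\sigma^*\mathbf v|^2\le1$. Theorems 3.1 and 2.2 give

$$\frac\nu{d_*}=\mathbb E[-i\,\mathbf v^*\mathbf T_\sigma\mathbf v]\le c\cot\frac\pi N+(1-c)\cot\frac{2\pi}N .$$

Since $\cot\frac\pi N-\cot\frac{2\pi}N=1/\sin\frac{2\pi}N$, this says that $1-c\le\Delta$.

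For ii), suppose $\Delta=0$. Then $\mathbf u_\sigma$ is a multiple of $\mathbf v$ for every ranking in the stationary support. All these rankings are therefore rotations of one another. Number the sensors in their common cyclic order.

The support is closed under moves. If $n$ listens to $s$, the move placing $n$ immediately behind $s$ has positive rate, so $s\equiv n-1\pmod N$. If also $d_s<d_*$, the move placing $n$ immediately ahead of $s$ has positive rate. That would force $s\equiv n+1$, which is impossible for $N\ge3$. Finally, some sensor can be reached from all the others, so at most one link of the ring is missing.

Conversely, take such a ring or path, and consider a rotation of the order $1,\dots,N$. Each move either changes nothing or sends the front sensor to the back. The rotations thus form a closed set, which carries the stationary law. By Theorems 3.1 and 2.2,

$$\boldsymbol\Pi\mathbf Q\boldsymbol\Pi=d_*\boldsymbol\Pi\mathbf T_{\mathrm{id}}\boldsymbol\Pi,$$

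and the remaining claims follow. ∎

Part i) gives a guarantee that needs no assumption on the waveform. When $\nu$ is close to its largest possible value $d_*\cot(\pi/N)$, the leading eigenvector is close in mean square, up to a phase, to a regular polygon labeled by the stationary ranking.

Part ii) extends the recovery theorem of [2] from equal rates to arbitrary rates. It also shows that the centered matrix cannot distinguish a ring from a path.

## 5. Cyclicity Analysis of Balanced Networks

By Theorem 4.1, a single sensor with unit noise can give $\nu_1(\mathbf Q)$ close to $2N/\pi$. We now show that balance rules this out. The main step bounds the resonance at an individual sensor.

### 5.1 Resonance at One Sensor

**Theorem 5.1 (Diagonal Resolvent Bound).** *For every balanced network, every sensor $s$ and every real $\omega\ne0$,*

$$\big|\big((i\omega\mathbf I+\mathbf B)^{-1}\big)_{ss}\big|\le\frac{\sqrt5}{|\omega|}.$$

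*Proof.* By scaling and conjugation, assume $\omega=1$. Call the entry $R$, assume $R\ne0$, and write $1/R=p+iq$. Put $\mathbf h=R^{-1}(i\mathbf I+\mathbf B)^{-1}\mathbf e_s$ and $h_0=0$. Then $h_s=1$ and

$$\sum_{m=0}^N w_{nm}(h_m-h_n)=ih_n-(p+iq)\,\delta_{ns}.\tag{5.1}$$

We will prove that $2p+|q|\ge1$. The Cauchy-Schwarz inequality then gives $|R|\le\sqrt5$.

*Step 1: the energy.* Define $E_n=\sum_{m=0}^Nw_{nm}|h_m-h_n|^2$. We have

$$|h_m-h_n|^2=|h_m|^2-|h_n|^2-2\operatorname{Re}\big(\overline{h_n}(h_m-h_n)\big).$$

Combining this with (5.1) and the nonnegative column sums gives

$$\sum_{n=1}^NE_n=2p-\sum_{m=1}^N\Big(\sum_{n=1}^NB_{nm}\Big)|h_m|^2\le2p.\tag{5.2}$$

In particular $p\ge0$, which settles the case $q\ge1$. Assume $q<1$, and set $\gamma=\min(1,1-q)>0$.

*Step 2: a path along which the phase advances.* If $h_n\neq0$, dividing (5.1) by $h_n$ gives

$$\sum_m w_{nm}\operatorname{Im}(h_m/h_n)\ge\gamma .$$

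Among the indices $m$ with $\operatorname{Im}(h_m/h_n)>0$, let $f(n)$ minimize

$$\frac{|h_m-h_n|^2}{\operatorname{Im}(h_m/h_n)},$$

and let $c_n$ be the minimum. Then $h_{f(n)}\ne0$. Moreover, $|h_m-h_n|^2\ge c_n\operatorname{Im}(h_m/h_n)$ for every $m$, so

$$E_n\ge\gamma c_n.\tag{5.3}$$

Write $h_{f(n)}/h_n=\rho_ne^{i\theta_n}$, with $\rho_n>0$ and $0<\theta_n<\pi$. Then

$$\frac{c_n}{|h_n|^2}=\frac{\rho_n+\rho_n^{-1}-2\cos\theta_n}{\sin\theta_n}.$$

This is at least $2\tan(\theta_n/2)\ge\theta_n$. It is also at least $|\rho_n-\rho_n^{-1}|$, because Cauchy-Schwarz gives $|\rho-\rho^{-1}|\sin\theta+2\cos\theta\le\rho+\rho^{-1}$. Since $|\rho-\rho^{-1}|$ is at least both $1-\rho^2$ and $2|\log\rho|$, we obtain

$$c_n\ge|h_n|^2\theta_n,\qquad c_n\ge|h_n|^2-|h_{f(n)}|^2,\qquad c_n\ge2|h_n|^2|\log\rho_n|.\tag{5.4}$$

*Step 3: the cost of the path.* The orbit $s,f(s),f(f(s)),\dots$ consists of a tail, possibly empty, followed by a cycle $C$. Let $r_-$ and $r_+$ be the smallest and largest values of $|h_n|$ on $C$. We claim that

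$$\sum_{n\in C}c_n\ge r_+^2 .$$

The angles $\theta_n$ on $C$ add up to a positive multiple of $2\pi$. By the first bound in (5.4), the sum is at least $2\pi r_-^2$. This proves the claim if $r_+\le2r_-$.

If $r_+>2r_-$, split $C$ into an arc from a vertex of modulus $r_+$ to one of modulus $r_-$, and the returning arc. Apply the second bound in (5.4) to the first arc and the third bound to the returning arc. The sum is at least

$$r_+^2-r_-^2+2r_-^2\log2\ge r_+^2 ,$$

which proves the claim.

On the tail, the second bound in (5.4) telescopes to at least $1-r_+^2$. The sum of $c_n$ over the distinct vertices of the orbit is therefore at least $1$. By (5.2) and (5.3), $2p\ge\gamma\ge1-|q|$. ∎

### 5.2 Oriented Area on a Half-Line

**Theorem 5.2 (Half-Line Area Bound).** *Let $\phi:\mathbb R\to\mathbb C$ be measurable, with $(1+\omega^2)\phi(\omega)$ bounded, and put $z(t)=\int e^{i\omega t}\phi(\omega)\,d\omega$. Then*

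$$\Big|2\int_0^\infty\operatorname{Im}(\bar z\dot z)\,dt\Big|\le\Big(\int|\phi|\,d\omega\Big)^2+4\pi\int|\omega||\phi|^2\,d\omega .$$

*Proof.* Truncating $\phi$ approximates both $z$ and $\dot z$ in $L^2(\mathbb R)$, so we may assume that $\phi$ has compact support. Put

$$y_\pm(t)=\int_{\pm\omega>0}|\omega|^{1/2}e^{i\omega t}\phi(\omega)\,d\omega .$$

For $\eta>0$, Fubini's theorem gives

$$2\int_0^\infty e^{-\eta t}\Big[\operatorname{Im}(\bar z\dot z)-|y_+|^2+|y_-|^2\Big]dt=\iint\frac{k(\omega,\xi)}{\eta-i(\omega-\xi)}\,\phi(\omega)\overline{\phi(\xi)}\,d\omega\,d\xi,$$

where

$$k(\omega,\xi)=\begin{cases}\operatorname{sgn}(\omega)\big(\sqrt{|\omega|}-\sqrt{|\xi|}\big)^2,&\omega\xi>0,\\ \omega+\xi,&\omega\xi\le0.\end{cases}$$

In both cases $|k(\omega,\xi)|\le|\omega-\xi|$. The double integral thus has modulus at most $(\int|\phi|)^2$. By Plancherel's theorem,

$$2\int_{\mathbb R}\big(|y_+|^2+|y_-|^2\big)dt=4\pi\int|\omega||\phi|^2d\omega .$$

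Combine these estimates and let $\eta\downarrow0$. ∎

### 5.3 The Leading Eigenvalue

**Theorem 5.3 (Dimension-Free Bound).** *For every balanced network and every diagonal $\mathbf D$,*

$$\nu_1(\mathbf Q)\le(1+4\sqrt5)\operatorname{tr}\mathbf D<10\operatorname{tr}\mathbf D .$$

*For $N\ge3$ and every diagonal $\mathbf D$, the conservative directed ring with equal rates has*

$$\nu_1(\mathbf Q)\ge\frac{\operatorname{tr}\mathbf D}{N}\cot\frac\pi N>\frac{\operatorname{tr}\mathbf D}{6}.$$

*Proof.* The matrix $\mathbf Q$ is linear in $\mathbf D$, and adding $\epsilon\mathbf I$ preserves balance. For the upper bound, it therefore suffices to treat a leaky network with $\mathbf D=\mathbf e_s\mathbf e_s^{\mathrm T}$.

Put $\mathbf g(t)=e^{-t\mathbf B}\mathbf e_s$. Then $\mathbf S=2\int_0^\infty\mathbf g\mathbf g^{\mathrm T}dt$, and hence

$$\mathbf Q=\int_0^\infty\big(\mathbf g\dot{\mathbf g}^{\mathrm T}-\dot{\mathbf g}\mathbf g^{\mathrm T}\big)dt .$$

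For a unit vector $\mathbf v\in\mathbb C^N$, put $z(t)=\mathbf v^*\mathbf g(t)$. It follows that

$$|\mathbf v^*\mathbf Q\mathbf v|=\Big|2\int_0^\infty\operatorname{Im}(\bar z\dot z)\,dt\Big|.\tag{5.5}$$

By balance, $\mathbf B+\mathbf B^{\mathrm T}$ is diagonally dominant with nonnegative diagonal, so it is positive semidefinite. Let $\mathbf H$ be its square root. Integrating the derivative of $e^{-u\mathbf B^{\mathrm T}}e^{-u\mathbf B}$ gives

$$\int_0^\infty e^{-u\mathbf B^{\mathrm T}}\mathbf H^2e^{-u\mathbf B}\,du=\mathbf I.\tag{5.6}$$

For a vector $\mathbf b$, the function $u\mapsto\mathbf He^{-u\mathbf B}\mathbf b$, extended by zero to $u<0$, has Fourier transform

$$\mathbf G_{\mathbf b}(\omega)=\mathbf H(i\omega\mathbf I+\mathbf B)^{-1}\mathbf b .$$

By (5.6) and Plancherel's theorem, $\int\|\mathbf G_{\mathbf b}\|^2d\omega=2\pi\|\mathbf b\|^2$. The same two facts give, for $t\ge0$,

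$$z(t)=\int_0^\infty(\mathbf He^{-u\mathbf B}\mathbf v)^*\,\mathbf He^{-(u+t)\mathbf B}\mathbf e_s\,du=\int e^{i\omega t}\phi(\omega)\,d\omega,\qquad\phi=\frac{\mathbf G_{\mathbf v}^*\mathbf G_{\mathbf e_s}}{2\pi}.$$

The function $(1+\omega^2)\phi$ is bounded, and Cauchy-Schwarz gives $\int|\phi|\le1$.

With $\mathbf y=(i\omega\mathbf I+\mathbf B)^{-1}\mathbf e_s$, Theorem 5.1 gives

$$\|\mathbf G_{\mathbf e_s}(\omega)\|^2=2\operatorname{Re}\,\mathbf y^*(i\omega\mathbf I+\mathbf B)\mathbf y=2\operatorname{Re}y_s\le\frac{2\sqrt5}{|\omega|}.$$

Consequently,

$$\int|\omega||\phi|^2d\omega\le\frac{2\sqrt5}{4\pi^2}\int\|\mathbf G_{\mathbf v}\|^2d\omega=\frac{\sqrt5}{\pi}.$$

Theorem 5.2 and (5.5) now give $|\mathbf v^*\mathbf Q\mathbf v|\le1+4\sqrt5$. Taking $\mathbf v$ to be a leading eigenvector proves the upper bound.

For the ring with unit rates, put $\mathbf u=\mathbf u_{\mathrm{id}}$ and $\mu=1-e^{-2\pi i/N}$. Then $\mathbf B^{\mathrm T}\mathbf u=\bar\mu\mathbf u$, so (2.1) yields

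$$\mathbf u^*\mathbf Q\mathbf u=\frac{\mu-\bar\mu}{\mu+\bar\mu}\,\mathbf u^*\mathbf D\mathbf u=i\cot\frac\pi N\;\mathbf u^*\mathbf D\mathbf u.\tag{5.7}$$

Finally, $\mathbf u^*\mathbf D\mathbf u=\operatorname{tr}\mathbf D/N$, and $N^{-1}\cot(\pi/N)\ge1/(3\sqrt3)>1/6$ for $N\ge3$. ∎

Together with Theorem 4.1, this answers the second question. In a balanced network, neither long cycles nor widely separated rates can raise the leading eigenvalue above a fixed multiple of the total noise.

## 6. Examples

### 6.1 Rings with Unequal Rates

Let $\mathbf D=\mathbf I$, and let each sensor $n$ listen only to $n-1\pmod N$, at rate $w_n>0$. The stationary ranking is a rotation whose front passes from $n$ to $n+1$ at rate $w_n$. Sensor $n$ is thus in front with probability proportional to $1/w_n$. Theorem 3.1 gives

$$Q_{mn}=1-2\,\frac{\sum_{j=m+1}^n1/w_j}{\sum_{j=1}^N1/w_j}\qquad(m<n).\tag{6.1}$$

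In particular, $Q_{\ell m}+Q_{mn}+Q_{n\ell}=1$ whenever $\ell<m<n$. Every triple attains the bound in Theorem 4.1 ii), whatever the rates.

### 6.2 Failure without Centering

Take $N=6$ in (6.1). Let $w_2,w_3,w_5,w_6\to\infty$, and choose $w_1/w_4$ so that

$$\mathbf Q\to\begin{pmatrix}\mathbf T&c\,\mathbf 1\mathbf 1^{\mathrm T}\\-c\,\mathbf 1\mathbf 1^{\mathrm T}&\mathbf T\end{pmatrix},\qquad c=\cot75^\circ .$$

Here $\mathbf T$ is the $3\times3$ comparison matrix of the identity. Put $\zeta=e^{5\pi i/18}$ and $\mathbf y=(\zeta^{-1},1,\zeta)$. By (2.2) and a geometric sum,

$$\mathbf T\mathbf y=i\cot25^\circ\,\mathbf y-i\,\frac{\cos75^\circ}{\sin25^\circ}\,\mathbf 1,\qquad\mathbf 1^{\mathrm T}\mathbf y=\frac{\sin75^\circ}{\sin25^\circ}.$$

Hence $(e^{-i\pi/4}\mathbf y,\ e^{i\pi/4}\mathbf y)$ is an eigenvector of the limit, with eigenvalue $i\cot25^\circ$. This eigenvalue is simple and leading, because $\cot^225^\circ>4$ while $\sum_k\nu_k^2=6+9c^2<7$. The phases are

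$$-95^\circ,\ -45^\circ,\ 5^\circ,\ -5^\circ,\ 45^\circ,\ 95^\circ .$$

Sensors $3$ and $4$ are interchanged, and by continuity the error persists for large finite rates. Centering removes it by Theorem 4.2.

### 6.3 Inhibition and Correlated Noise

The sign condition on the rates is needed. For $\mathbf B=\begin{pmatrix}1&b\\-b&1\end{pmatrix}$ and $\mathbf D=\mathbf I$, we have $\mathbf S=\mathbf I$ and $Q_{12}=b$, which is unbounded.

Independence of the noises is also needed. On the ring with equal rates, take $\mathbf D=2\operatorname{Re}(\mathbf u\mathbf u^*)$. It has trace $2$ and diagonal entries $2/N$, but (5.7) still applies and gives $\nu_1(\mathbf Q)\ge\cot(\pi/N)$. For large $N$, this exceeds the bounds of both Theorem 4.1 and Theorem 5.3.

## 7. Conclusion

We asked whether the leads in a noise-driven network come from orderings of its sensors, and how large they can be. With nonnegative rates and independent noises, the lead matrix is $d_*$ times an average of rankings. This gives sharp bounds on its entries and eigenvalues. Among conservative networks, the centered leading eigenvalue attains its bound only on directed rings and paths, and the eigenvector then gives the exact cyclic order. For balanced networks, the total noise controls the leading eigenvalue independently of $N$.

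Two problems remain open. First, Theorem 3.3 determines the convex hull of the attainable lead matrices, but not the attainable set itself. Second, we do not know the best constant in Theorem 5.3. Our estimates place it between $1/\pi$ and $1+4\sqrt5$.
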